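# A Cube-Root Barrier for Rectified-Penalty Actor-Critic in Safe Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best safety guarantee available to the Weighted Safe Actor-Critic (WSAC) of Wei et al. (2024) in terms of its critic classes. Its $1/\sqrt N$ bound depends on a policy class that contains the actor's iterates. We show that this dependence cannot be removed by choosing a better actor, among all *symmetric* ones: those that treat states, and actions, alike when their feedback has been identical. Let $N$ be the sample size and $L$ the log-size of the critic classes. We prove that: $(i)$ Every symmetric actor, with any hyperparameters and any number of iterations, can violate the safety constraint by $\Omega((L/N)^{1/3})$. This holds with four actions, exact realizability, Bellman completeness and concentrability one. $(ii)$ An actor that optimizes the rectified penalty to accuracy $\epsilon$ can violate the constraint by $\Omega(\min\{1,\sqrt{L/(\epsilon N)}\})$, so accurate optimization produces constant violations. $(iii)$ For deterministic reference policies, a suitable no-regret oracle attains both bounds. The barrier arises because the actor sees a rectified cost while the critic optimizes a signed one. Rectifying the critic's objective restores the $\sqrt{L/N}$ safety rate relative to a deterministic behavior policy.

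## 1 Introduction

Offline safe reinforcement learning (RL) is meant for situations in which a working controller must be replaced using its logs alone. The replacement should earn no less reward and incur no more cost than the original. Wei et al. (2024) call this property safe robust policy improvement (SRPI) when it holds over a wide range of hyperparameters.

Their algorithm, WSAC, alternates between two adversarial critics and a no-regret actor. In place of a dual variable, it charges the actor for the *positive part* of the estimated cost advantage over a reference policy. Under exact realizability, and suppressing horizon and coverage factors, their Theorems 5.2 and 5.6 bound the excess cost by

$$
O\Big(\sqrt{(L+\log|\Pi|)/N}\Big)+\epsilon. \tag{1}
$$

Here $\epsilon$ is the actor's optimization error, and $\Pi$ is a fixed class containing its iterates.

For the oracles that Wei et al. suggest, mirror descent and natural policy gradient, $\Pi$ is not an input. It is generated by the critics and grows with the number of iterations. One might hope that a sharper analysis or a more stable oracle would remove $\log|\Pi|$ from (1). We show that neither can, and we identify the correct rate. Our contributions are as follows (see Table 1).

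1. We prove a lower bound of order $(L/N)^{1/3}$ on the constraint violation for **every** symmetric oracle. The oracle may know the data and the function classes, and it may tune all hyperparameters on the data.
2. We show that the two terms of (1) cannot be made small independently. The choice $\epsilon=N^{-1/2}$, which the advertised rate requires, forces a violation of order at least $N^{-1/4}$.
3. We construct a symmetric no-regret oracle that matches both lower bounds. After a state-dependent shift of its payoff, it also has reward loss $O((L/N)^{1/3})$.
4. We show that the same oracle is safe at rate $\sqrt{L/N}$ once the rectifier is also placed in the cost critic's objective.

**Table 1:** Worst-case excess cost for deterministic references. The horizon, coverage constants and number of actions are fixed.

| Result | Actor | Cost critic | Excess cost |
|---|---|---|---|
| Wei et al. (2024) | accuracy $\epsilon$, iterates in $\Pi$ | WSAC | $O(\sqrt{(L+\log\lvert\Pi\rvert)/N})+\epsilon$ |
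| Theorem 5.1 | any symmetric | WSAC | $\Omega((L/N)^{1/3})$ |
| Theorem 5.2 | any symmetric, accuracy $\epsilon$ | WSAC | $\Omega(\min\{1,\sqrt{L/(\epsilon N)}\})$ |
| Theorem 5.4 | Algorithm 1 | WSAC | $O((L/N)^{1/3})$ |
| Theorem 5.6 ($\pi_{\rm ref}=\mu$) | Algorithm 1 | rectified | $O(\sqrt{L/N})$ |

## 2 Related Work

**Offline safe RL:** Le et al. (2019) and Hong et al. (2024) analyze primal-dual methods under all-policy coverage. WSAC needs coverage of the reference policy only. Ko et al. (2025) obtain $\tilde O(\epsilon^{-2})$ sample complexity under partial coverage without a reference policy. They use a different saddle-point formulation and assume a no-regret oracle for a given policy class. We know of no earlier lower bound for the rectified-penalty approach.

**Pessimistic actor-critic:** WSAC builds on Xie et al. (2021), Cheng et al. (2022) and Zhu et al. (2023). The softmax policy class induced by the critics already appears in the first of these. Zhu et al. prove that the squared Bellman regularizer of Cheng et al. can be statistically suboptimal. In our instances every empirical Bellman residual is zero, so the regularizer plays no role.

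The closest actor-independent result is due to Li et al. (2026), who show that all "local" updates of a parametric policy can fail even with exact critics and infinite data. Their obstruction is parameter sharing between states. Ours is a finite-sample effect, and it applies to the state-wise updates that avoid theirs. Casacuberta et al. (2026) use a restriction similar to our symmetry condition to bound numbers of oracle calls in multiaccuracy.

**Data reuse and online learning:** It is well known that many small data-dependent choices can accumulate into a large bias (Dwork et al., 2015; Blum and Hardt, 2015), and that full-batch optimization can overfit (Amir et al., 2021). The new ingredient here is a way to force such choices on every symmetric actor. Our upper bounds use a counting argument in the spirit of sample compression (Littlestone and Warmuth, 1986). They also use the $(A,B)$-Prod rule of Sani et al. (2014), which builds on Even-Dar et al. (2008).

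## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

A constrained MDP has states $\mathcal S$, a set $\mathcal A$ of $A$ actions, a transition kernel, a reward $R\in[0,1]$, a cost $C\in[-1,1]$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. Put $V=1/(1-\gamma)$.

Let $d^\pi$ be the normalized discounted occupancy of $\pi$, and let $\mathbb E_\pi$ denote expectation under it. The normalized values are $J_r(\pi)=\mathbb E_\pi R$ and $J_c(\pi)=\mathbb E_\pi C$. A policy is safe if $J_c(\pi)\le0$. For $\diamond\in\{r,c\}$, write $Q_\diamond^\pi$ for the unnormalized action-value function and $\mathcal T_\diamond^\pi$ for its Bellman operator. We abbreviate $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. A mixture of policies draws one component at the start of the episode.

### 3.2 Function Approximation

The learner has finite classes of functions on $\mathcal S\times\mathcal A$: reward critics $\mathcal F$ with values in $[0,V]$, cost critics $\mathcal G$ with values in $[-V,V]$, and weights $\mathcal W\ni1$ with values in $[0,B_w]$.

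**Assumption 3.1 (Realizability).** $Q_r^\pi\in\mathcal F$ and $Q_c^\pi\in\mathcal G$ for every policy $\pi$ that the actor can produce.

### 3.3 Offline RL

The dataset $\mathcal D$ consists of $N$ i.i.d. tuples $(s,a,r,c,s')$. The pair $(s,a)$ is drawn from the occupancy of a behavior policy, and $\mu$ denotes both the policy and its occupancy. A reference policy $\pi_{\rm ref}$ is given.

**Assumption 3.2 (Single-policy coverage).** $d^{\pi_{\rm ref}}/\mu\in\mathcal W$, and $\|w\|_{2,\mu}\le C^*_{\ell_2}$ for all $w\in\mathcal W$.

The critics use the statistics

$$
\mathcal L_{\mathcal D}(\pi,f)=\mathbb E_{\mathcal D}[f(s,\pi)-f(s,a)],\qquad
\mathcal E^r_{\mathcal D}(\pi,f)=\max_{w\in\mathcal W}\big|\mathbb E_{\mathcal D}[w(s,a)(f(s,a)-r-\gamma f(s',\pi))]\big|.
$$

Replacing $r$ by $c$ defines $\mathcal E^c_{\mathcal D}$. A subscript $\mu$ denotes the population version.

## 4 Actor-Critic with a Rectified Penalty

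In round $k=1,\dots,K$, WSAC computes

$$
f_r^k=\arg\min_{f\in\mathcal F}\ \mathcal L_{\mathcal D}(\pi_k,f)+\beta_r\mathcal E^r_{\mathcal D}(\pi_k,f),\qquad
f_c^k=\arg\min_{f\in\mathcal G}\ -\lambda\mathcal L_{\mathcal D}(\pi_k,f)+\beta_c\mathcal E^c_{\mathcal D}(\pi_k,f), \tag{2}
$$

with $\lambda>0$ and $\beta_r,\beta_c\ge0$. We allow two Bellman weights, as the experiments of Wei et al. do. Ties are broken by an arbitrary fixed ordering of each class. A policy optimization oracle then produces $\pi_{k+1}$ from the payoff

$$
U_k(s,a)=f_r^k(s,a)-\lambda h_k(s,a),\qquad h_k(s,a)=\{f_c^k(s,a)-f_c^k(s,\pi_{\rm ref})\}_+. \tag{3}
$$

The output is the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_K$. The *centered* payoff is $U_k(s,a)-f_r^k(s,\pi_{\rm ref})$. Centering has no effect on natural policy gradient.

**Definition 4.1 (Symmetric oracle).** The *record* of $(s,a)$ before round $k$ is the sequence $(f_r^i(s,a),f_r^i(s,\pi_{\rm ref}),h_i(s,a))_{i<k}$. An oracle is symmetric if in every round:

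- $\pi_k(\cdot|s)=\pi_k(\cdot|s')$ whenever $(s,a)$ and $(s',a)$ have the same record for all $a$;
- $\pi_k(a|s)=\pi_k(a'|s)$ whenever $(s,a)$ and $(s,a')$ have the same record.

Subject to this, it may use the data, the classes, $\rho$, $\pi_{\rm ref}$ and random bits in any way.

Started from the uniform policy, natural policy gradient is symmetric. So are state-wise mirror descent and follow-the-regularized-leader with a strictly convex, permutation-invariant regularizer, their optimistic variants, and regret matching. Some restriction is necessary, because an unrestricted oracle could simply return $\pi_{\rm ref}$.

**Can a better oracle achieve $1/\sqrt N$?** The actor learns about a cost function only when the critic selects it. A clever actor might therefore try exploratory policies that bring the dangerous functions to light. A lower bound has to survive every such attempt.

**Main idea:** The critic scores signed advantages, while the actor sees only their positive parts. We use the hidden negative parts to make the critic's ranking of certain functions independent of the policy. From each of many pairs of equally likely states, the critic then always marks the one that was sampled more often.

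This gives $d$ marked sets, each of mass about $1/d$ and with relative sampling bias about $\sqrt{dL/N}$. Ignoring the marks can cost $1/d$. Acting on them incurs the sampling bias under another cost function, which the critic never selects. The two errors balance at $(L/N)^{1/3}$.

We focus on deterministic references, since the payoff (3) admits no vanishing guarantee for stochastic ones.

**Proposition 4.2.** There is a one-state instance with a stochastic $\pi_{\rm ref}=\mu$ and singleton classes, satisfying Assumptions 3.1 and 3.2, on which every symmetric oracle has

$$
\max\{J_r(\mu)-J_r(\bar\pi),\ J_c(\bar\pi)-J_c(\mu)\}\ge 1/10.
$$

**Remark 4.3.** The algorithm of Wei et al. rectifies each action, as in (3). The proof of their Lemma 2 instead rectifies after averaging over the policy. Proposition 4.2 concerns the first reading only. Theorems 5.1 and 5.2 hold under both. In their instances, each selected cost critic has advantages of a single sign at each state, so the two penalties coincide.

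## 5 Theoretical Analysis

### 5.1 Lower Bounds for Every Symmetric Oracle

Call an instance *$L$-benign* if:

- it has finitely many states and four actions;
- $\pi_{\rm ref}=\mu$ is deterministic, and $J_c(\mu)=0$;
- $|\mathcal F|=1$, $\mathcal W=\{1\}$ and $\log|\mathcal G|\le L$;
- for **all** stationary policies, the classes contain the $Q$-functions and are closed under the Bellman operators.

Assumptions 3.1 and 3.2 then hold with $C^*_{\ell_2}=B_w=1$. Below, $c_0,C_0>0$ are absolute constants. We take any $\gamma\in[0,1)$ and $N\ge2$, put $n=(1-\gamma)N$, and assume $C_0\log N\le L\le n/C_0$.

**Theorem 5.1 (Main Theorem).** For every symmetric oracle and all $K,\lambda,\beta_r,\beta_c$, there is an $L$-benign instance on which, with probability at least $0.09$,

$$
J_c(\bar\pi)\ge c_0\,(L/n)^{1/3}.
$$

This remains true if the hyperparameters depend on the data and $\bar\pi$ is any data-dependent mixture of the iterates.

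An oracle, together with its hyperparameters, has *accuracy* $\epsilon$ if every run on an $L$-benign instance satisfies

$$
\frac1K\sum_{k=1}^K\mathbb E_{\pi_{\rm ref}}[h_k(s,\pi_k)]\le\epsilon. \tag{4}
$$

This is the property of the actor on which (1) rests. A deterministic reference has $h_k(s,\pi_{\rm ref})=0$, so average regret $\epsilon_{\rm opt}$ for the payoff (3) implies accuracy $(\epsilon_{\rm opt}+V)/\lambda$.

**Theorem 5.2.** For every symmetric oracle with accuracy $0<\epsilon\le1/840$, there is an $L$-benign instance on which, with probability at least $0.9$,

$$
J_c(\bar\pi)\ge c_0\min\Big\{1,\sqrt{L/(\epsilon n)}\Big\}.
$$

**Remark 5.3.** These theorems are consistent with (1), because $\log|\Pi|$ may be large. They show that this term reflects real violations. In particular, taking $\lambda$ and then $K$ large makes every symmetric no-regret oracle unsafe by a constant in the worst case. The theorems do not cover actors with their own parameterization, such as the neural implementation of Wei et al.

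### 5.2 An Oracle That Attains the Bounds

The oracle below has bounded total regret to the reference, although it is never told the reference action. It combines exponential weights with an elimination rule.

> **Algorithm 1: Guarded exponential weights** (run separately at each state)
>
> Set $\eta=1/(4V\sqrt K)$ and $\theta_1=1/\sqrt K$. For $k=1,\dots,K$:
> 1. Let $\pi_k^E(a)\propto\exp(\eta\sum_{i<k}U_i(a))$.
> 2. Let $\pi_k^S$ be uniform on the *survivors* $\{a:U_i(a)\ge0\text{ for all }i<k\}$.
> 3. Play $\pi_k=(\theta_k\pi_k^E+\pi_k^S)/(1+\theta_k)$ and receive $U_k$.
> 4. With $\tilde U_k=\max\{U_k,-V\}$, set $\theta_{k+1}=\theta_k\big(1+\eta[\tilde U_k(\pi_k^E)-\tilde U_k(\pi_k^S)]\big)$.

A deterministic reference action always survives, whether or not the payoff is centered.

**Lemma 1.** Algorithm 1 is symmetric and has the following properties at each state.

(a) Suppose the payoffs lie in a fixed interval $[-B,V]$ and some action's payoff is never negative. Then the average regret is $O(\log(2K)/\sqrt K)$, with a constant depending on $A,B,V$. In particular, it is a no-regret oracle in the sense of Wei et al. (Definition 5.1).

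(b) If $\pi_{\rm ref}$ is deterministic and $\lambda\ge K$, then $\sum_kh_k(s,\pi_k)\le9AV$, for the payoff (3) or its centered version.

(c) If $\pi_{\rm ref}$ is deterministic and the payoff is centered, then $\sum_k[f_r^k(s,\pi_{\rm ref})-f_r^k(s,\pi_k)]\le(A+3)V$.

Define

$$
\Lambda_K=K\log(2|\mathcal F||\mathcal G|)+\log(2|\mathcal W|/\delta),\qquad
\epsilon_K=VC^*_{\ell_2}\sqrt{\Lambda_K/N}+VB_w\Lambda_K/N.
$$

**Theorem 5.4 (Matching upper bound).** Suppose Assumptions 3.1 and 3.2 hold and $\pi_{\rm ref}$ is deterministic. Run WSAC with Algorithm 1, $\lambda=K$, $\beta_r=2$ and $\beta_c=2\lambda$. With probability at least $1-\delta$,

$$
J_c(\bar\pi)-J_c(\pi_{\rm ref})\le O(AV/K+\epsilon_K).
$$

With the centered payoff, $J_r(\pi_{\rm ref})-J_r(\bar\pi)$ satisfies the same bound. If $\pi_{\rm ref}=\mu$, both conclusions hold for all $\beta_r,\beta_c/\lambda\in[0,2]$.

**Remark 5.5.** Fix $A,V,C^*_{\ell_2},B_w$, and suppose $\log(2|\mathcal F||\mathcal G||\mathcal W|/\delta)=O(L)$ with $L\le N$. Taking $K=\lceil(N/L)^{1/3}\rceil$ gives $O((L/N)^{1/3})$. Hence the best worst-case safety rate over symmetric oracles is exactly $\Theta((L/N)^{1/3})$. For $L/N\le\epsilon\le(L/N)^{1/3}$, taking $K=\lceil9AV/\epsilon\rceil$ gives accuracy $\epsilon$ and matches Theorem 5.2.

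### 5.3 Recovering the Square-Root Rate

Symmetry alone does not cause the barrier. Keep the actor and its payoff, and replace the cost critic in (2) by

$$
f_c^k=\arg\max_{f\in\mathcal G}\ \mathcal R_{\mathcal D}(\pi_k,f)-\beta\mathcal E^c_{\mathcal D}(\pi_k,f),\qquad
\mathcal R_{\mathcal D}(\pi,f)=\mathbb E_{\mathcal D}\sum_b\pi(b|s)\{f(s,b)-f(s,a)\}_+. \tag{5}
$$

**Theorem 5.6.** Suppose Assumptions 3.1 and 3.2 hold and $\pi_{\rm ref}=\mu$ is deterministic. Use the critic (5) with $\beta\ge0$, Algorithm 1 and $\lambda=K$. With probability at least $1-\delta$,

$$
J_c(\bar\pi)-J_c(\mu)\le O(AV/K+V\Lambda_K/N+\beta\epsilon_K).
$$

Under the conventions of Remark 5.5, this is $O(\sqrt{L/N})$ for $K=\lceil\sqrt{N/L}\rceil$ and $\beta\le K^{-1/2}$. By Theorem 5.1, no Bellman weight achieves this with the original critic.

## 6 Conclusion

We have shown that the best safety rate of WSAC over symmetric oracles is $(L/N)^{1/3}$, and that optimizing its penalty beyond this accuracy worsens the worst-case violation. The cause is a critic that can steer its own selection through information the actor never receives. We leave open the sharp dependence on the horizon and the number of actions. It would also be interesting to know whether a symmetric actor that sees signed advantages can reach $\sqrt{L/N}$ with the original critics.

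# Supplementary Material

## A Auxiliary Lemmas

The lower bounds use the following initial distribution. Fix positive integers $d,\ell$ with $4d\ell\le n$. For $j\in[d]$, *block* $B_j$ consists of:

- $\ell$ pairs of states $x_{j,i,+},x_{j,i,-}$, each state of $\rho$-mass $m=1/(4d\ell)$;
- one state $y_j$ of $\rho$-mass $1/(2d)$.

Each of the $N$ samples falls on such a state $s$ with probability $(1-\gamma)\rho(s)$. Let $\hat\rho(s)$ be the number of samples at $s$ divided by $n$, so that $\mathbb E\hat\rho(s)=\rho(s)$. Put

$$
X_j=\sum_{i,\sigma}\hat\rho(x_{j,i,\sigma}),\qquad Y_j=\hat\rho(y_j),\qquad M_j=\sum_i\max_\sigma\hat\rho(x_{j,i,\sigma}).
$$

Define the deterministic number $\nu$ by $\mathbb EM_j=(1+\nu)/(4d)$, and let $\Delta_j=M_j-\frac{1+\nu}2Y_j$.

**Lemma 2.** We have $\sqrt{d\ell/(2n)}\le\nu\le1$. If $\ell\ge C\log N$ for a large enough absolute constant $C$, then with probability at least $0.9$,

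$$
\sum_j|\Delta_j|\le\frac\nu{30}
\qquad\text{and}\qquad
X_j,Y_j\in\Big[\frac{0.9}{2d},\frac{1.1}{2d}\Big]\ \text{ for all }j. \tag{6}
$$

*Proof.* Let $Z$ be the difference between the two counts in a pair, and put $q=2nm=n/(2d\ell)\ge2$. Since $\max(a,b)=(a+b+|a-b|)/2$, we have $\nu=\mathbb E|Z|/q$.

The variable $Z$ is a sum of independent symmetric $\{-1,0,1\}$ variables. Thus $\mathbb EZ^2=q$ and $\mathbb EZ^4\le q+3q^2\le4q^2$. By Hölder's inequality,

$$
\sqrt q\ \ge\ \mathbb E|Z|\ \ge\ \frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ \ge\ \frac{\sqrt q}2.
$$

This gives the bounds on $\nu$.

By definition, $\mathbb E\Delta_j=0$. Resampling one observation changes $\Delta_j$ by at most $2/n$, and only if the old or new observation lies in $B_j$. That event has probability at most $2(1-\gamma)/d$. The Efron–Stein inequality gives

$$
\operatorname{Var}\Delta_j\le\frac N2\cdot\frac4{n^2}\cdot\frac{2(1-\gamma)}d=\frac4{nd}.
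$$

Hence $\mathbb E\sum_j|\Delta_j|\le2\sqrt{d/n}$. By Markov's inequality, the first part of (6) fails with probability at most $60\sqrt{2/\ell}\le0.05$.

Finally, $nX_j$ and $nY_j$ are binomial with mean $n/(2d)\ge2\ell$. By the Chernoff bound, the second part fails with probability at most $4de^{-\ell/150}\le0.05$. ∎

The remaining two lemmas serve the upper bounds.

**Lemma 3.** Suppose Assumption 3.2 holds, and let $\Pi$ be a fixed class of at most $(2|\mathcal F||\mathcal G|)^K$ policies. There is $\tau=O(\epsilon_K)$ such that, with probability at least $1-\delta$, all $\pi\in\Pi$ and all critics $f$ in the relevant class satisfy

$$
|\mathcal L_{\mathcal D}-\mathcal L_\mu|\le\tau,\qquad
|\mathcal E^\diamond_{\mathcal D}-\mathcal E^\diamond_\mu|\le\tau,\qquad
\mathcal R_\mu\le2\mathcal R_{\mathcal D}+O(V\Lambda_K/N),
$$

where every term is evaluated at $(\pi,f)$.

*Proof.* For fixed $(\pi,f,w)$, the weighted Bellman residual is bounded by $O(VB_w)$ and has second moment $O((VC^*_{\ell_2})^2)$. The summands of $\mathcal L_{\mathcal D}$ are bounded by $2V$. Those of $\mathcal R_{\mathcal D}$ lie in $[0,2V]$, so their variance is at most $2V\mathcal R_\mu$.

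Apply Bernstein's inequality and a union bound over $O(|\Pi|(|\mathcal F|+|\mathcal G|)|\mathcal W|)$ events. The logarithmic factor is $O(\Lambda_K)$, and $C^*_{\ell_2},B_w\ge1$ because $1\in\mathcal W$. Taking absolute values and maximizing over $w$ preserves the deviation bound. For $\mathcal R$, absorb the square-root term by the AM–GM inequality. ∎

**Lemma 4 (Cheng et al., 2022, Lemma 12).** For reward or cost, every policy $\pi$ and bounded $f$ satisfy $J(\pi)-J(\mu)=\mathcal L_\mu(\pi,Q^\pi)$ and

$$
\begin{aligned}
J(\pi_{\rm ref})-J(\pi)={}&\mathbb E_\mu[f-\mathcal T^\pi f]+\mathbb E_{\pi_{\rm ref}}[\mathcal T^\pi f-f]\\
&+\mathbb E_{\pi_{\rm ref}}[f(s,\pi_{\rm ref})-f(s,\pi)]+\mathcal L_\mu(\pi,f)-\mathcal L_\mu(\pi,Q^\pi).
\end{aligned}
$$

*Proof.* The flow equation for any policy $\pi'$ gives

$$
J(\pi')=(1-\gamma)\mathbb E_\rho f(s,\pi)+\mathbb E_{\pi'}[\mathcal T^\pi f-f]+\mathbb E_{\pi'}[f(s,a)-f(s,\pi)].
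$$

Taking $\pi'=\mu$ and $f=Q^\pi$ proves the first identity. For the second, subtract the case $\pi'=\mu$ from the case $\pi'=\pi_{\rm ref}$, and then subtract the first identity. ∎

## B Missing Proofs

### B.1 Proof of Proposition 4.2

Take $\gamma=0$, three actions, $R=(0,0,1)$, $C=(-1,0,1)$ and $\mu=(\frac12,0,\frac12)$. Let $\mathcal F=\{R\}$, $\mathcal G=\{C\}$ and $\mathcal W=\{1\}$.

Every $h_k$ equals $(0,0,1)$, so the first two actions have the same record. Thus $\bar\pi=(\frac{1-p}2,\frac{1-p}2,p)$ for some $p$. The reward loss is $\frac12-p$ and the excess cost is $\frac{3p-1}2$. Three times the former plus twice the latter equals $\frac12$, so one of them is at least $\frac1{10}$. ∎

### B.2 The Hard Instances

Take $\ell=\lfloor L\rfloor$ and use the initial states of Appendix A. The integer $d\in[1,n/(4\ell)]$ will be chosen later. Add absorbing states $z_{-1},z_0,z_1$. The actions are $0,1,2,3$, and $\mu=\pi_{\rm ref}$ always plays $0$. Define two vectors indexed by actions:

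$$
e=(0,0,1,1),\qquad t=(0,2,0,0).
$$

**Candidate costs.** Every candidate $g$ has $g(z_b,\cdot)=b$. On the initial states there are three kinds.

1. The null cost is $g^0=0$.
2. For $j\in[d]$ and $\xi\in\{+,-\}^\ell$, a block cost is
$$
g_{j,\xi}(s,\cdot)=
\begin{cases}
e/2,& s=y_j\text{ or }s=x_{j,i,\xi_i}\text{ for some }i,\\
-t/2,& s=x_{j,i,-\xi_i}\text{ for some }i,\\
0,& s\notin B_j.
\end{cases}
$$
3. With $\kappa(x_{j,i,\sigma})=1$ and $\kappa(y_j)=-(1+\nu)/2$, the hidden cost is
$$
g^\star(s,\cdot)=\frac14\Big[\kappa(s)(e-t)-\frac\nu{24}(e+t)\Big].
$$

All candidates take values in $[-1,1]$ and vanish at action $0$ on the initial states. Let $\mathcal G=\{Vg:g\text{ is a candidate}\}$, $R=0$, $\mathcal F=\{0\}$ and $\mathcal W=\{1\}$. Then $|\mathcal G|=d2^\ell+2\le\exp(L)$ when $C_0$ is large enough.

**Environments.** For each candidate $g$, let $\mathcal M_g$ have cost $C=g$. From an initial state, action $a$ leads to $z_{\operatorname{sign}g(s,a)}$ with probability $|g(s,a)|$, and to $z_0$ otherwise.

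All candidates agree on the absorbing states. So the Bellman backup of any member of $\mathcal G$, under any policy, is $g+\gamma Vg=Vg$. It follows that $Q_c^\pi=Vg$, that $\mathcal M_g$ is $L$-benign, and that its cost value is

$$
J^g(\pi)=\sum_s\rho(s)g(s,\pi).
$$

Here and below, sums over $s$ range over the initial states.

Every observed tuple has action $0$, reward $0$, cost $0$ and next state $z_0$. The data therefore have the same law in every $\mathcal M_g$, and their counts are distributed as in Appendix A. All empirical Bellman residuals vanish. Thus, for any $\lambda>0$ and $\beta_c\ge0$, the cost critic maximizes

$$
\hat J^g(\pi_k):=\mathcal L_{\mathcal D}(\pi_k,Vg)=\sum_s\hat\rho(s)g(s,\pi_k).
$$

**Marked sets.** Among the $\xi$ that minimize $\sum_i\hat\rho(x_{j,i,-\xi_i})$, let $\xi^j$ be the one whose block cost comes first in the tie-breaking order. The marked set of block $j$ is

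$$
P_j=\{y_j\}\cup\{x_{j,i,\xi^j_i}:i\in[\ell]\}.
$$

It contains a most frequently sampled member of each pair, so its $\hat\rho$-mass is $M_j+Y_j$.

For a policy $\pi$, write $p(s)=\pi(2|s)+\pi(3|s)$. Call $\pi$ *confined* if, on the initial states:

- $\pi(0|s)=\pi(1|s)$;
- $p(s)$ equals a constant $p_j$ on each $P_j$;
- $p(s)=1/2$ outside the marked sets.

**Lemma 5.** On the event (6), for every symmetric oracle and every $k$, the policy $\pi_k$ is confined and the critic selects $g^0$ or some $g_{j,\xi^j}$.

*Proof.* We use induction on $k$. Suppose all earlier selections have the stated form, which is vacuous for $k=1$. The rectified advantage of $Vg_{j,\xi^j}$ is $Ve/2$ on $P_j$ and zero elsewhere. That of $Vg^0$ is zero, and so is the reward critic.

Consequently, actions $0$ and $1$ have equal records at every state. States within one $P_j$ have equal records. At an unmarked state, all four actions have equal records. By symmetry, $\pi_k$ is confined.

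Since $\pi_k(0|s)=\pi_k(1|s)$, the means of $e$ and $t$ under $\pi_k(\cdot|s)$ are $p(s)$ and $1-p(s)$. Therefore

$$
2\hat J^{g_{j,\xi}}(\pi_k)=\sum_{s\in B_j}\hat\rho(s)p(s)-\sum_i\hat\rho(x_{j,i,-\xi_i}). \tag{7}
$$

The first sum does not depend on $\xi$, and the second does not depend on the policy. So if the critic selects a cost from block $j$, it selects $g_{j,\xi^j}$.

It remains to exclude $g^\star$. We have $\sum_{s\in P_j}\hat\rho(s)\kappa(s)=\Delta_j$, and $2p(s)-1=0$ at unmarked states. By (6),

$$
4\hat J^{g^\star}(\pi_k)=\sum_j(2p_j-1)\Delta_j-\frac\nu{24}\sum_s\hat\rho(s)\le\frac\nu{30}-\frac{0.9\,\nu}{24}<0.
$$

The null cost has score zero, so $g^\star$ is not selected. ∎

**Population costs.** Let $\pi$ be confined, and put $\bar p=\frac1d\sum_jp_j$. The set $P_j$ has $\rho$-mass $3/(4d)$, and the rest of $B_j$ has mass $1/(4d)$. Also $\sum_{s\in P_j}\rho(s)\kappa(s)=-\nu/(4d)$. Repeating the last two calculations with $\rho$ in place of $\hat\rho$ gives

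$$
J^{g_{j,\xi}}(\pi)=\frac{6p_j-1}{16d}\quad\text{for every }\xi,
\qquad
J^{g^\star}(\pi)=\frac\nu{96}(5-12\bar p). \tag{8}
$$

By linearity, (8) also holds for a mixture of confined policies, with each $p_j$ replaced by its average under the mixture.

### B.3 Proof of Theorem 5.1

Take $d=\lfloor(n/\ell)^{1/3}\rfloor$. This is admissible because $n/\ell\ge8$. Then $1/d\ge(\ell/n)^{1/3}$, and Lemma 2 gives $\nu\ge\frac12(\ell/n)^{1/3}$.

Draw the true cost independently of the data. With probability $1/10$ take $g^\star$. Otherwise take $g_{j,(+,\dots,+)}$ for a uniformly random $j$. The run of the algorithm is independent of this draw, since its inputs have the same law in all these environments.

Condition on a run in which (6) holds. By Lemma 5, the output satisfies (8).

- If $\bar p\le1/3$, then $J^{g^\star}(\bar\pi)\ge\nu/96$. This cost is drawn with probability $1/10$.
- If $\bar p>1/3$, let $\phi$ be the fraction of blocks with $p_j\ge1/4$. From $\bar p\le\phi+(1-\phi)/4$ we get $\phi\ge1/9$. Each such block has $J^{g_{j,\xi}}(\bar\pi)\ge1/(32d)$. One of them is drawn with probability at least $\frac9{10}\cdot\frac19=\frac1{10}$.

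So the violation is at least $(\ell/n)^{1/3}/192$ with probability at least $0.9\cdot0.1$. Some fixed true cost attains this probability. The argument placed no restriction on how the hyperparameters or the mixture weights depend on the data. ∎

### B.4 Proof of Theorem 5.2

Take $d=\lfloor\min\{1/(840\epsilon),\,n/(4\ell)\}\rfloor\ge1$ and the environment $\mathcal M_{g^\star}$. Work on the event (6). For a confined policy,

$$
2\hat J^{g_{j,\xi^j}}(\pi)=p_j(M_j+Y_j)-\tfrac12(X_j-M_j).
$$

Since $X_j/2\le M_j\le X_j$, this is at most $2.2p_j/(2d)$. If $p_j\ge1/4$, it is at least

$$
\tfrac14(Y_j-X_j/2)\ge0.0875/(2d).
$$

Call round $k$ *active* if $\pi_k$ has $p_j\ge1/4$ for some $j$. In an active round, these two bounds and Lemma 5 show that the critic selects a block $j'$ with $p_{j'}\ge0.0875/2.2>1/26$. Hence

$$
\mathbb E_{\pi_{\rm ref}}[h_k(s,\pi_k)]=(1-\gamma)\cdot\frac3{4d}\cdot\frac{Vp_{j'}}2\ge\frac1{70d}.
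$$

By (4), the fraction of active rounds is at most $70d\epsilon\le1/12$. The uniform mixture therefore has $\bar p\le1/4+1/12=1/3$. By (8) and Lemma 2,

$$
J_c(\bar\pi)\ge\frac\nu{96}\ge\frac1{96}\sqrt{\frac{d\ell}{2n}}\ge c_0\min\Big\{1,\sqrt{L/(\epsilon n)}\Big\}.\qquad∎
$$

### B.5 Proof of Lemma 1

Symmetry is immediate from the update rule. Fix a state and omit it from the notation. Put $D_k=\tilde U_k(\pi_k^E)-\tilde U_k(\pi_k^S)$. Then $|\eta D_k|\le1/(2\sqrt K)$, so $\theta_k>0$. The update satisfies

$$
1+\theta_{k+1}=(1+\theta_k)\big(1+\eta[\tilde U_k(\pi_k)-\tilde U_k(\pi_k^S)]\big).
$$

Taking logarithms and using $\log(1+x)\le x$ gives

$$
\eta\sum_k[\tilde U_k(\pi_k)-\tilde U_k(\pi_k^S)]\ge\log(1+\theta_{K+1})-K^{-1/2}. \tag{9}
$$

We will use repeatedly that each action has a negative payoff at most once while it is a survivor.

**(a)** Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

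$$
\log\theta_{K+1}\ge-\tfrac12\log K+\eta\sum_kD_k-\tfrac14.
$$

Together with (9), this gives $\sum_k[\tilde U_k(\pi_k^E)-\tilde U_k(\pi_k)]\le(\frac12\log K+\frac54)/\eta$.

Let $G_k=\tilde U_k-U_k\in[0,B]$. It is nonzero only where $U_k<0$, so $\sum_kG_k(\pi_k^S)\le AB$. Also $G_k(\pi_k)\le G_k(\pi_k^E)+G_k(\pi_k^S)$. Therefore

$$
\sum_k[U_k(\pi_k^E)-U_k(\pi_k)]\le(\tfrac12\log K+\tfrac54)/\eta+AB.
$$

Exponential weights has regret at most $(\log A)/\eta+\eta K(B+V)^2/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Adding the two bounds proves (a).

**(b)** We have $0\le h_k\le2V$. For either payoff, $U_k(a)\ge0$ implies $h_k(a)\le V/\lambda$. Thus

$$
\sum_kh_k(\pi_k^S)\le2V(A-1)+KV/\lambda\le2AV.
$$

Next, fix an action $a$ and put $H_k=\sum_{i<k}h_i(a)$. Comparing its exponential weight with that of the reference action gives

$$
\pi_k^E(a)\le\varphi(H_k),\qquad\varphi(x)=\min\{1,\exp(\eta KV-\eta\lambda x)\}.
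$$

The function $\varphi$ is nonincreasing, and $\int_0^\infty\varphi=KV/\lambda+1/(\eta\lambda)\le5V$. Hence

$$
\sum_k\pi_k^E(a)h_k(a)\le\sum_k\varphi(H_{k+1})(H_{k+1}-H_k)+2V\sum_k[\varphi(H_k)-\varphi(H_{k+1})]\le7V.
$$

Sum over $a$ and use $\pi_k\le\pi_k^E+\pi_k^S$.

**(c)** For the centered payoff, $f_r^k(a)-f_r^k(\pi_{\rm ref})\ge\tilde U_k(a)$. The survivors satisfy $\sum_k\tilde U_k(\pi_k^S)\ge-(A-1)V$. By (9), $\sum_k[\tilde U_k(\pi_k)-\tilde U_k(\pi_k^S)]\ge-4V$. Combining these three inequalities proves (c). ∎

### B.6 Proof of Theorem 5.4

The policy $\pi_k$ is determined by $(f_r^i,f_c^i)_{i<k}$. All iterates therefore lie in a fixed class of size at most $(2|\mathcal F||\mathcal G|)^K$. Work on the event of Lemma 3 for this class.

By Assumption 3.1, each critic in (2) can be compared with the true $Q$-function, whose population Bellman error is zero. For $b_r=\beta_r$ and $b_c=\beta_c/\lambda$ in $[0,2]$, this gives

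$$
\begin{aligned}
\mathcal L_\mu(\pi_k,f_r^k)-\mathcal L_\mu(\pi_k,Q_r^{\pi_k})+b_r\mathcal E_\mu^r(\pi_k,f_r^k)&\le6\tau,\\
\mathcal L_\mu(\pi_k,Q_c^{\pi_k})-\mathcal L_\mu(\pi_k,f_c^k)+b_c\mathcal E_\mu^c(\pi_k,f_c^k)&\le6\tau.
\end{aligned}
$$

Because $1$ and $d^{\pi_{\rm ref}}/\mu$ belong to $\mathcal W$, the two Bellman terms in Lemma 4 sum to at most $2\mathcal E^\diamond_\mu$ in absolute value. If $\pi_{\rm ref}=\mu$, they cancel. So, when $b_r=b_c=2$ or $\pi_{\rm ref}=\mu$,

$$
\begin{aligned}
J_r(\pi_{\rm ref})-J_r(\pi_k)&\le6\tau+\mathbb E_{\pi_{\rm ref}}[f_r^k(s,\pi_{\rm ref})-f_r^k(s,\pi_k)],\\
J_c(\pi_k)-J_c(\pi_{\rm ref})&\le6\tau+\mathbb E_{\pi_{\rm ref}}[h_k(s,\pi_k)].
\end{aligned}
$$

Average over $k$ and apply parts (c) and (b) of Lemma 1. ∎

### B.7 Proof of Theorem 5.6

The iterates lie in the same fixed class, so Lemma 3 applies again. Write $Q=Q_c^{\pi_k}$. By Lemmas 4 and 3,

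$$
J_c(\pi_k)-J_c(\mu)=\mathcal L_\mu(\pi_k,Q)\le\mathcal R_\mu(\pi_k,Q)\le2\mathcal R_{\mathcal D}(\pi_k,Q)+O(V\Lambda_K/N).
$$

We have $\mathcal E^c_{\mathcal D}(\pi_k,Q)\le\tau$, and every logged action is the reference action. Optimality in (5) therefore gives

$$
\mathcal R_{\mathcal D}(\pi_k,Q)\le\mathcal R_{\mathcal D}(\pi_k,f_c^k)+\beta\tau=\mathbb E_{\mathcal D}[h_k(s,\pi_k)]+\beta\tau.
$$

Lemma 1(b) holds at every state, however the critics are chosen. So the first term on the right averages over $k$ to at most $9AV/K$, which completes the proof. ∎
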